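\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Spurious Local Minima at Every Width
for Simple ReLU Networks with Orthonormal Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the squared loss of a 2-layer ReLU network with $n$ units that
learns a teacher with $k$ orthonormal units from Gaussian inputs.
Spurious local minima are known to exist for $n=k$, and it has been open
whether enough extra units remove them all.
We prove that they do not. For all sufficiently large $k$ and every
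$n\ge k$, there is a local minimum whose loss is of order $1/k$,
uniformly in $n$.
The proof rests on the expansion of the Fisher information into a norm
term, a linear term, a quadratic term and a positive semidefinite remainder.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Our subject is the loss landscape of bias-free 2-layer networks with the
ReLU activation $\phi(t)=\max\{t,0\}$.
The input $x$ is standard Gaussian in $\mathbb{R}^d$, the teacher has
$k\le d$ orthonormal weight vectors, and the student has $n\ge k$ weight
vectors $W=(w^{(1)},\dots,w^{(n)})$.
In suitable coordinates, and with a convenient constant factor, the loss is
\begin{equation}\label{loss}
L(W)=2\pi\,\mathbb{E}\Bigl[\Bigl(\sum_{i=1}^n\phi(x\cdot w^{(i)})
-\sum_{j=1}^k\phi(x_j)\Bigr)^2\Bigr].
\end{equation}
Its minimum is $0$. A local minimum with positive loss is called spurious.

\citet{SS18} proved with computer assistance that spurious local minima
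exist for $n=k$ with $6\le k\le20$, and for several pairs with $n=k+1$.
Their experiments suggested that further units make such minima disappear,
which raised the question of whether over-parameterization removes them all.
Later results pointed towards a positive answer.
\citet{SYS21} showed, under a condition on the norms of the weights, that
splitting one suitable unit turns a spurious minimum into a saddle.
\citet{AF20,AF22} analysed symmetric families of spurious minima for large
$k$, and showed how adding one or two units turns them into saddles.
For $k=1$, \citet{XD23} proved global convergence of gradient descent in
the over-parameterized case.
Spurious minima of arbitrarily wide networks are known in other settings
\citep{YSJ19}, but they use units that are affine on all the data, and no
nonzero unit in \eqref{loss} has this property.
To our knowledge, it was not known whether $n=k+2$ already suffices for
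every $k$.

In this paper we answer the question in the negative.
Once $k$ exceeds an absolute constant, \eqref{loss} has a spurious local
minimum for \emph{every} $n\ge k$, and its loss does not tend to zero as
$n\to\infty$.

Our tool is the decomposition of the neural tangent kernel (NTK) by
\citet{TTMMHN25}, which parallels that of the Fisher information by
\citet{TIT23}. It separates a norm mode, linear modes and quadratic modes
from a positive semidefinite remainder.
If $m$ student units point opposite to their teachers, the error lies in
the linear modes alone. The other units cancel it by tilting slightly, and
this moves an error of size $k^{-1/2}$ into a single quadratic mode.
The task left to the extra units is then a convex problem in $m+1$
variables. We show that, for large $m$, its solution surrounds each
reversed unit with a barrier behind which any number of units can be kept.

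Several ingredients have precedents.
Minima with one reversed unit appear for $n=k$ in \citet{SS18} and
\citet{AF20}. Splitting units to pass to a wider network goes back to
\citet{FA00}, and the convex formulation over measures is as in
\citet{Bach17}. Nonnegative test functions that vanish at the teacher
directions, and the replacement of a group of units by their sum, were used
by \citet{ZGJ21}.
Consequences and limits of our result are taken up in
Section~\ref{sec:implication}.

\section{Preliminaries}

Subsection~\ref{sec:fisher} recalls the expansion of the Fisher information.
Subsection~\ref{sec:loss} applies it to the loss, and
Subsection~\ref{sec:linear} linearizes the units that lie close to a teacher.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor,
$\bar w=w/|w|$, and $e_j$ for the standard unit vectors.
Subscripts of other vectors denote coordinates.
For a family $\xi=(\xi^j)$ of vectors, $|\xi|^2=\sum_j|\xi^j|^2$.
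Positive constants $c,C$ may change from line to line, and they never depend
on $d$, $k$ or $n$.

\subsection{Fisher information matrix}\label{sec:fisher}

The Fisher information of the output weights has the entries
$J(w,w')=\mathbb{E}[\phi(x\cdot w)\phi(x\cdot w')]$.
With inputs and weights exchanged, $J$ is the NTK of \citet{TTMMHN25}.
Their expansion states that, for $t=\bar w\cdot\bar w'$,
\begin{equation}\label{expansion}
2\pi J(w,w')=|w||w'|\Bigl(1+\frac{\pi}{2}t+\kappa(t)\Bigr),\qquad
\kappa(t)=\frac{t^2}{2}+r(t)=\sum_{l\ge1}c_lt^{2l},
\end{equation}
where
\[
c_l=\binom{2l-2}{l-1}\frac{1}{4^{l-1}(2l-1)\,2l}\asymp l^{-5/2}.
\]
In closed form, $\kappa(t)=t\arcsin t+\sqrt{1-t^2}-1$ \citep{CS09}.
Thus $\kappa'=\arcsin$, and the remainder $r$ is nonnegative and convex.
We put
\[
\alpha=r(1)=\frac{\pi-3}{2},\qquad \beta=r'(1)=\frac{\pi-2}{2}.
\]

\subsection{Decomposition of the loss}\label{sec:loss}

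Let $\cH$ be the Hilbert space of functions $g=\sum_{l\ge1}g_l$ on the
closed unit ball of $\mathbb{R}^d$, where $g_l(y)=A_l\cdot y^{\otimes2l}$
with symmetric tensors $A_l$, and $\|g\|^2=\sum_l|A_l|^2/c_l$.
In any orthonormal coordinates, distinct monomials are orthogonal.
The function $K_y(y')=\kappa(y\cdot y')$ satisfies
$\langle g,K_y\rangle=g(y)$, and we have
\[
|g_l(y)|\le\sqrt{c_l}\,\|g_l\|,\qquad
|g(y)|\le\kappa(|y|^2)^{1/2}\|g\|\le\|g\|.
\]

Define $\Phi(w)=|w|K_{\bar w}$ and $\Phi(0)=0$, so that $\Phi(-w)=\Phi(w)$.
By \eqref{expansion},
\begin{equation}\label{decomp}
L(W)=M_0^2+\frac{\pi}{2}|M_1|^2+\|R\|^2,
\end{equation}
where, with $w$ running over the student units,
\[
M_0=\sum_w|w|-k,\quad M_1=\sum_ww-\sum_{j\le k}e_j,\quad
R=\sum_w\Phi(w)-\sum_{j\le k}\Phi(e_j).
\]
For a unit vector $y$, let
\[
U(y)=M_0+\frac{\pi}{2}M_1\cdot y+R(y).
\]
Adding a unit $ty$, or changing by $t$ the length of a unit with direction
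$y$, changes the loss by
\begin{equation}\label{radial}
2tU(y)+\pi t^2.
\end{equation}

\subsection{Units close to a teacher}\label{sec:linear}

The derivative of $\Phi$ at $e_j$ in the direction $\xi$ is
\[
(D_j\xi)(y)=\xi_j\kappa(y_j)+\kappa'(y_j)(\xi\cdot y-\xi_jy_j).
\]
It satisfies
$\langle g,D_j\xi\rangle=\xi_jg(e_j)+(\xi-\xi_je_j)\cdot\nabla g(e_j)$,
with the derivative taken term by term.
Let $\hat D_j\xi$ be its part of degree at least four, which is obtained by
writing $r$ for $\kappa$. For different $j$ these parts have no monomial in
common, and
\begin{equation}\label{orth}
\langle\hat D_i\xi,\hat D_j\xi'\rangle
=\delta_{ij}\bigl(\alpha\,\xi_j\xi'_j+\beta(\xi\cdot\xi'-\xi_j\xi'_j)\bigr).
\end{equation}
The quadratic part of $\sum_jD_j\xi^j$ has norm at most $C|\xi|$ as well.
Hence $\|\sum_jD_j\xi^j\|\le C|\xi|$.

We say that $w$ is \emph{near} $e_j$ if its angle $\tau$ with the line
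$\mathbb{R}e_j$ is at most $1/4$. In this case we put
\[
w^+=\mathrm{sgn}(w_j)\,w,\qquad G_j(w)=\Phi(w)-D_jw^+,\qquad
X_j(w)=|w|\sin^2\tau .
\]

\begin{lemma}\label{lem:local}
Let $w$ be near $e_j$.
\begin{itemize}
\item[(a)] $\|G_j(w)\|^2\le C|w|^2\tau^3$.
\item[(b)] $|\langle g,G_j(w)\rangle|\le CHX_j(w)$ in each of the following
cases: $g$ is a quartic form and $H=\|g\|$; $g=\Phi(w')$ and $H=|w'|$;
$g=\sum_iD_i\xi^i$ and $H=|\xi|$; $g=G_i(w')$ with $i\ne j$ and $H=X_i(w')$.
\item[(c)] If $|\xi|\le1/5$, then
$\|\sum_iG_i(e_i+\xi^i)\|\le C|\xi|^{3/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $w=y(\tau)$, where $y(t)=e_j\cos t+\omega\sin t$ and $\omega$
is a unit vector orthogonal to $e_j$. Then $\|G_j(w)\|^2$ equals
\[
(1+\cos^2\tau)\kappa(1)-2\kappa(\cos\tau)\cos\tau
+\bigl(\kappa'(1)-2\kappa'(\cos\tau)\bigr)\sin^2\tau .
\]
Since $\kappa'(\cos\tau)=\pi/2-\tau$ and
$\kappa(\cos\tau)=\kappa(1)-\pi\tau^2/4+O(\tau^3)$, we get (a).

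For (b), put $f(t)=g(y(t))$. Then
$\langle g,G_j(w)\rangle=f(\tau)-f(0)\cos\tau-f'(0)\sin\tau$, so it is enough
to bound $|f|+|f''|$ by $CH$ on $[0,\tau]$.
This is clear in the first case.
In the second, $\sigma=\bar w'\cdot y(t)$ satisfies $\sigma''=-\sigma$ and
$\sigma'^2\le1-\sigma^2$, while $\kappa''(\sigma)=(1-\sigma^2)^{-1/2}$.
In the third, the term $i=j$ is
$\xi^j_j\kappa(\cos t)+(\pi/2-t)(\xi^j\cdot\omega)\sin t$.
A term $i\ne j$ and its first two derivatives are $O(|\omega_i||\xi^i|)$, and
we sum by the Cauchy--Schwarz inequality.
In the fourth, $f$ is a second order Taylor remainder in $w'$ of
$|w'|\kappa(\bar w'\cdot y(t))$, and the argument of $\kappa$ stays in
$[-1/2,1/2]$, where $\kappa$ is smooth.

By (a) and the fourth case of (b), the squared norm in (c) is at most
$C\sum_i|\xi^i|^3+C|\xi|^4$.
\end{proof}

\section{Findings}\label{sec:findings}

Our main result is the following.

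\begin{theorem}\label{thm:main}
There are absolute constants $k_0,c,C>0$ such that, for all $k\ge k_0$,
$d\ge k$ and $n\ge k$, the loss \eqref{loss} has a local minimum $W$ with
\[
\frac ck\le L(W)\le\frac Ck .
\]
\end{theorem}

Subsection~\ref{proof1} contains the proof. It depends on a convex problem,
which we now define.

Write the points of $\mathbb{R}^{m+1}$ as $y=au+\sum_{j\le m}b_je_j$, where
$u,e_1,\dots,e_m$ are orthonormal, and put $F=b_1+\dots+b_m$.
Let $\cH_m$ be the space $\cH$ over $\mathbb{R}^{m+1}$.
Let $\cT$ be the span of the $D_j\xi$ with $j\le m$ and
$\xi\in\mathbb{R}^{m+1}$, and let $\cK$ be the closed convex cone generated
by $\cT$ and the $K_y$ with $|y|\le1$. We define
\[
S(y)=-2aF,\qquad R^*=\arg\min\{\|g\|:g\in S+\cK\}.
\]
The minimizer is unique. Hence it is \emph{symmetric}, by which we mean
invariant under permutations of $b_1,\dots,b_m$. Its optimality gives
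\begin{equation}\label{kkt}
\langle R^*,g\rangle\ge0\quad(g\in\cK),\qquad
\langle R^*,S\rangle=\|R^*\|^2.
\end{equation}
In particular, $R^*\perp\cT$, $R^*\ge0$ and $R^*(e_j)=0$.
The next theorem provides the barrier.

\begin{theorem}\label{thm:barrier}
There are $m$ and $\theta\in(0,1/4)$ such that $R^*(y)>0$ whenever
$|y|\le1$ and $|b_1|=\cos\theta$.
\end{theorem}

We prove this in Subsection~\ref{proof2} by comparing $R^*$ with an explicit
function. Let
\[
z(b)=\frac{r'(b)}{\beta},\qquad
\chi(b)=\frac{b^2}{2}-\frac{r(b)}{2\alpha}-\frac{(b-z(b))^2}{2}.
\]
From $z(\cos\theta)=1-\theta/\beta+O(\theta^2)$ and
$r(\cos\theta)=\alpha-\beta\theta^2/2+O(\theta^3)$ we obtain
\begin{equation}\label{chi0}
\chi(\cos\theta)=-\chi_0\theta^2+O(\theta^3),\qquad
\chi_0=\frac12+\frac1{2\beta^2}-\frac{\beta}{4\alpha}=0.0190\ldots
\end{equation}
We also have $|z(b)|\le|b|^3$ and $|\chi(b)|\le Cb^4(1-b^2)$.

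For a quadratic form $Q$, with bilinear form $Q(\cdot,\cdot)$ and entries
$Q_{ij}=Q(e_i,e_j)$, define
\[
A_Q(y)=\frac{Q(y)}2-\sum_{j\le m}\Bigl(\frac{Q_{jj}\,r(b_j)}{2\alpha}
+z(b_j)\bigl(Q(e_j,y)-Q_{jj}b_j\bigr)\Bigr).
\]
The value and the tangential derivatives of $A_Q$ vanish at each $e_j$, so
$A_Q\perp\cT$. Completing the square with $Z=\sum_jz(b_j)e_j$ gives
\begin{equation}\label{square}
A_Q(y)=\frac{Q(y-Z)}2-\frac12\sum_{i\ne j}Q_{ij}z(b_i)z(b_j)
+\sum_jQ_{jj}\chi(b_j).
\end{equation}

\begin{proposition}\label{prop:ref}
Let $\gamma=1/(2\alpha)-2/\beta>0$, and put
\[
\Lambda=1+\frac2\beta+\frac\gamma m,\qquad p=\sqrt m\,\Lambda^{1/4},\qquad
\lambda=p\Bigl(\sqrt\Lambda+1+\frac1\beta\Bigr).
\]
Let $R^0=A_{Q^0}$ with $Q^0=(pa-F)^2$, and let
\[
\Gamma=(pa+\sqrt\Lambda F)^2+\gamma\Bigl(\sum_jb_j^2-\frac{F^2}m\Bigr).
\]
Then $R^0+\lambda aF-\Gamma/2\in\cT$. Moreover $R^0+\lambda aF\in\cK$ and
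$\langle R^0,R^0+\lambda aF\rangle=0$.
\end{proposition}

\begin{proof}
Substituting $r(b)=\kappa(b)-b^2/2$ and $r'(b)=\kappa'(b)-b$, we see that
modulo $\cT$ the function $R^0$ equals
\[
\frac{(pa-F)^2}2+\sum_j\Bigl(\frac{b_j^2}{4\alpha}
+\frac{b_j(F-pa-b_j)}{\beta}\Bigr)=\frac\Gamma2-\lambda aF .
\]
Since $2t^{-2}K_{ty}$ tends to $y'\mapsto(y\cdot y')^2$ as $t\to0$, the cone
$\cK$ contains every nonnegative quadratic form, and so contains $\Gamma$.
Finally, $R^0\perp\cT$, and $\langle R^0,\Gamma\rangle$ is the value of
$\Gamma$ at $a=p$, $b_1=\dots=b_m=-1$. This value is
$(p^2-m\sqrt\Lambda)^2=0$.
\end{proof}

\begin{example}\label{ex}
Let $y=b(e_1+e_2)+au$ with $pa=2(b-z(b))$. By \eqref{square},
\[
R^0(y)=-2\psi(b),\qquad
\psi(b)=\frac{z(b)^2}2-\chi(b)=z(b)^2-bz(b)+\frac{r(b)}{2\alpha}.
\]
At $b=1/\sqrt2$ we have $z(b)=0.13716\ldots$, $r(b)=0.012467\ldots$ and
$\psi(b)=0.00987\ldots$ We may therefore fix $b_*\in(0,1/\sqrt2)$ with
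\begin{equation}\label{bstar}
\psi(b_*)>0.039\,b_*^2(1-b_*^2).
\end{equation}
\end{example}

Thus $R^0$ is negative at some points with two large coordinates, while
$R^*$ is not. For large $m$, the difference has to be made up by functions of
one coordinate. These functions then create the barrier, because
$0.039>\chi_0$.

\section{Relation Between the Loss and the Convex Problem}
\label{sec:relation}

Fix $m$ and $\theta$ as in Theorem~\ref{thm:barrier}. For $k>m$, put
\[
s=(k-m)^{-1/2},\qquad u=-s\sum_{m<j\le k}e_j,\qquad \one=\sum_{j\le m}e_j .
\]
Let $P$ be the orthogonal projection onto the span $V$ of
$u,e_1,\dots,e_m$. We identify $\cH_m$ with the functions in $\cH$ that
depend only on $Py$. The orthogonal projection onto $\cH_m$ is then
$g\mapsto g\circ P$.

Let $\Omega=\{w:-w_1\ge|w|\cos\theta\}$.
We denote by $\cW(\nu,N,\ell)$ the compact set of students that consist of
\begin{itemize}
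\item a \emph{cluster} of $\nu\ge1$ units in $\Omega$, of total length at
most $2$;
\item the \emph{anchors} $-(e_j+\xi^j)$ for $2\le j\le m$ and $e_j+\xi^j$ for
$m<j\le k$, where $\sum_{j\ge2}|\xi^j|^2\le s^{3/2}$;
\item $N$ \emph{satellites}, each of length at most $\ell s$.
\end{itemize}
The width is $k-1+\nu+N$. We define $\xi^1$ by writing the sum of the cluster
as $-(e_1+\xi^1)$.

In this section, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ with $N$ and
$\ell$ fixed, and they are uniform in $d$, $\nu$ and the student.
The constants $c,C$ do not depend on $N$ or $\ell$.
Lemma~\ref{lem:local}(c) gives
\begin{equation}\label{lin}
R=\sum_{j\le k}D_j\xi^j+\sum_{\rm cluster}G_1(w)
+\sum_{\rm satellites}\Phi(w)+o(s).
\end{equation}

The tilt $\xi^j=2s^2\one$ for $j>m$ cancels the linear error $-2\one$ of the
reversed units. Its contribution to $R$ is
\begin{equation}\label{tilt}
\sum_{m<j\le k}D_j(2s^2\one)=s(S+T),\qquad
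T(y)=2sF\sum_{m<j\le k}r'(y_j).
\end{equation}
Here $\|T\|^2=4m\beta$ by \eqref{orth}, and $|T(y)|\le Cs(1-y_1^2)$.
The $K_y$ with $y\in V$ span a dense subspace of $\cH_m$, so
$\langle T,g\rangle\to0$ for each fixed $g\in\cH_m$.

Take this tilt, with $\xi^j=0$ for $j\le m$, one nonzero cluster unit and zero
satellites. Then $M_1=0$ and $M_0=O(s^2)$, and the loss is at most $Bs^2$ for
large $k$, where $B=\|S\|^2+4m\beta+1$.
We call $W\in\cW(\nu,N,\ell)$ \emph{admissible} if $L(W)\le Bs^2$.
For large $k$, every minimizer of $L$ on $\cW(\nu,N,\ell)$ is admissible.

\begin{lemma}\label{lem:apriori}
Let $W$ be admissible. For each $j\le k$, the sum of $X_j(w)$ over the units
near $e_j$ is at most $Cs$.
Let $\cI$ be a set of satellites, each near some $e_j$ with $j\le k$, and
suppose that the other satellites have length at most $\ell's$. Put
\[
\zeta^j=\xi^j+\sum_{w\in\cI\text{ near }e_j}w^+ .
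\]
Then $|\zeta|\le C(N+1)(\ell'+1)s$ for large $k$.
In particular, $|\xi|=O(s)$, and the cluster has total length $1+O(s)$.
\end{lemma}

\begin{proof}
The polynomial $g=y_j^4-y_j^6$ is nonnegative on the ball and vanishes at
all teachers. Hence
$\sum_w|w|g(\bar w)=\langle g,R\rangle\le Cs$, which is the first claim.

Next take $g=\sum_jy_j^3(\zeta^j\cdot y)$. Then $\|g\|\le C|\zeta|$ and
$\langle g,\sum_jD_j\zeta^j\rangle=|\zeta|^2$.
In \eqref{lin}, write $\Phi(w)=D_jw^++G_j(w)$ for $w\in\cI$, and pair with $g$.
By Lemma~\ref{lem:local}(b) and the first claim, the terms $G_j$ contribute
at most $C(N+1)s|\zeta|$. The other satellites contribute at most
$CN\ell's|\zeta|$, and $|\langle g,R\rangle|\le Cs|\zeta|$.
This bounds $|\zeta|$.
The last sentence follows by taking $\cI=\emptyset$, since
$0\le|w|-|w_1|\le X_1(w)$ in the cluster.
\end{proof}

The norm mode and the linear modes can be adjusted almost for free.

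\begin{lemma}\label{lem:correct}
Let $W\in\cW(\nu,N,\ell)$, and suppose that $|\xi|$, $M_0$, $M_1$ and $R$ are
$O(s)$. For large $k$, some student in $\cW(\nu,N,\ell)$ has loss
$\|R\|^2+o(s^2)$.
\end{lemma}

\begin{proof}
Add $-s^2(M_0e_j+M_1)$ to $\xi^j$ for each $j>m$.
Since $(k-m)s^2=1$ and $|\sum_{m<j\le k}e_j|=1/s$, the new $M_0$ and $M_1$ are
$O(s^2)$. The change of $\xi$ has norm $O(s^2)$, so $R$ changes by $o(s)$
according to \eqref{lin}.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $v_*=\|R^*\|^2+4m\beta$.
\begin{itemize}
\item[(a)] Every admissible $W$ satisfies
\[
\frac{L(W)}{s^2}\ge v_*+\frac{M_0^2+|M_1|^2}{s^2}
+\Bigl\|\frac Rs-R^*-T\Bigr\|^2-o(1).
\]
\item[(b)] For each $\epsilon>0$ there are $N$ and $\ell$ such that
$\min_{\cW(1,N,\ell)}L\le(v_*+\epsilon)s^2$ for large $k$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Since $\|R^*+T\|^2=v_*+o(1)$, it is enough by \eqref{decomp} to show
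that $\langle R/s,R^*+T\rangle\ge v_*-o(1)$.
From $M_1=O(s)$ and Lemma~\ref{lem:apriori} we get
\begin{equation}\label{sumxi}
\sum_{j>m}\xi^j=2\one+O(s),\qquad
\Bigl|\sum_{j>m}\xi^j_j\Bigr|\le\frac{|\xi|}s=O(1).
\end{equation}
On $V$ we have $y_j=-sa$ for $m<j\le k$. So the projection of
$\sum_{j>m}D_j\xi^j$ onto $\cH_m$ is
\[
\bigl(\kappa(sa)-sa\kappa'(sa)\bigr)\sum_{j>m}\xi^j_j
-\kappa'(sa)\sum_{j>m}\xi^j\cdot Py=sS+O(s^2).
\]
The projections of the other three kinds of terms in \eqref{lin} lie in
$\cK$. Hence \eqref{kkt} yields
$\langle R/s,R^*\rangle\ge\|R^*\|^2-o(1)$.

By \eqref{orth} and \eqref{sumxi},
\[
\Bigl\langle T,\sum_jD_j\xi^j\Bigr\rangle
=2s\beta\,\one\cdot\sum_{j>m}\xi^j=4m\beta s+O(s^2).
\]
Each cluster unit or satellite contributes $|w|T(\bar w)$ to
$\langle T,R\rangle$. These contributions sum to $O(s^2)$, by the pointwise
bound on $T$ and Lemma~\ref{lem:apriori}. This proves (a).

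(b) Approximate $R^*$ by a finite sum
$S+\sum_i\mu_iK_{y^i}+\sum_{j\le m}D_j\zeta^j$ with $\mu_i>0$.
Put $\xi^j=s\zeta^j$ for $j\le m$ and $\xi^j=2s^2\one$ for $j>m$.
For each $i$, take $N'$ satellites of length $s\mu_i/N'$ with directions
$y^i+(1-|y^i|^2)^{1/2}\omega$, where $\omega$ runs over $N'$ orthonormal
vectors in $V^\perp$. The average of their functions $K_{\bar w}$ has squared
distance $(\kappa(1)-\kappa(|y^i|^2))/N'$ from $K_{y^i}$.
By \eqref{lin} and \eqref{tilt}, we can thus make $R/s$ as close to $R^*+T$
as we wish. Since $M_0$ and $M_1$ are $O(s)$, Lemma~\ref{lem:correct} applies.
\end{proof}

Part (a) shows that, for a student whose loss is close to $v_*s^2$, the
function $U/s$ is uniformly close to $R^*$.
With Theorem~\ref{thm:barrier} and compactness, we obtain $\epsilon_0>0$,
independent of $N$ and $\ell$, such that for large $k$ and admissible $W$,
\begin{equation}\label{wall}
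L(W)\le(v_*+\epsilon_0)s^2\ \Longrightarrow\
U(y)>0\text{ for all unit vectors }y\in\partial\Omega .
\end{equation}

Finally, we show that a long satellite is of little use.

\begin{lemma}\label{lem:merge}
For $N\ge1$ and $\epsilon>0$ there is $\ell_0$ such that the following holds
for each $\ell$ and all large $k$.
Let $W\in\cW(\nu,N,\ell)$ be admissible and have a satellite of length at
least $\ell_0s$. Suppose that $\nu=1$, or that no satellite lies in
$\Omega\cup(-\Omega)$. Then
\[
\min_{\cW(\nu,N-1,\ell)}L\le L(W)+\epsilon s^2 .
\]
\end{lemma}

\begin{proof}
We use thresholds $1=\ell_1<\dots<\ell_{N+2}=\ell_0$, each chosen large in
terms of its predecessor, $N$ and $\epsilon$.
For two consecutive thresholds $\ell'<\ell''$, no satellite has its length in
$[\ell's,\ell''s)$. Let $\cI\neq\emptyset$ consist of the satellites of length
at least $\ell''s$.

For $w\in\cI$, the polynomial
$g=(\bar w\cdot y-\sum_{j\le k}\bar w_jy_j^3)^2$ is nonnegative, vanishes at
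all teachers and has norm at most $C$. Hence
\[
|w|\Bigl(1-\sum_{j\le k}\bar w_j^4\Bigr)^2\le\langle g,R\rangle\le Cs .
\]
So $w$ makes an angle at most $\vartheta=C(\ell'')^{-1/4}<\theta$ with a line
$\mathbb{R}e_{j(w)}$. If $\nu>1$, then $j(w)\ne1$.

Put $G=\sum_{\cI}G_{j(w)}(w)$ and $X=\sum_{\cI}X_{j(w)}(w)$.
Choose $j$ such that the units with $j(w)=j$ contribute at least $X/N$ to $X$.
For $l\le\vartheta^{-2}$ and $\tau\le\vartheta$ we have
$\cos\tau-\cos^{2l}\tau\ge cl\sin^2\tau$. It follows that
$\langle y_j^{2l},G\rangle\le-clX/N+X$.
For small $\vartheta$, Bessel's inequality over
$\vartheta^{-2}/2\le l\le\vartheta^{-2}$ gives
\[
\|G\|^2\ge\sum_lc_l\langle y_j^{2l},G\rangle^2\ge\frac{cX^2}{N^2\vartheta}.
\]

With $\zeta$ as in Lemma~\ref{lem:apriori}, we have $R=R'+G+o(s)$, where
\[
R'=\sum_jD_j\zeta^j+\sum_{\rm cluster}G_1(w)
+\sum_{\text{satellites not in }\cI}\Phi(w).
\]
If $\nu=1$, the cluster term is $o(s)$ and we omit it.
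Lemmas~\ref{lem:local}(b) and~\ref{lem:apriori} give
$|\langle R',G\rangle|\le CN\ell'sX$. Maximizing
$2|\langle R',G\rangle|-\|G\|^2$ over $X$, we find
\[
\|R'\|^2\le\|R\|^2+CN^4\ell'^2\vartheta s^2+o(s^2).
\]
We choose $\ell''$ so that $CN^4\ell'^2\vartheta\le\epsilon/2$.

Now delete the satellites in $\cI$, replace $\xi$ by $\zeta$, and add zero
satellites until there are $N-1$. The new student has residual $R'+o(s)$,
and its $M_0$ and $M_1$ are $O(s)$. Lemma~\ref{lem:correct} gives the claim.
\end{proof}

\section{Implication for Over-Parameterization}\label{sec:implication}

By Theorem~\ref{thm:main}, no condition of the form $n\ge n_0(k)$ makes every
local minimum of \eqref{loss} global. A proof that wide networks learn an
orthonormal teacher must therefore use the initialization or the dynamics.

The minima are not caused by the singularity of the loss at zero weights.
Suppose that a local minimum has a zero unit. Then \eqref{radial} gives
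$U\ge0$ on the sphere, and $U(\bar w)=0$ for all nonzero units. Hence
\[
L(W)=\sum_w|w|U(\bar w)-\sum_{j\le k}U(e_j)\le0 .
\]
So all $n$ units in Theorem~\ref{thm:main} are nonzero.

Training the output layer does not remove the minima either.
For $v_i>0$ we have $v_i\phi(x\cdot w)=\phi(x\cdot v_iw)$. Thus the same $W$,
with all output weights equal to $1$, is a spurious local minimum when both
layers vary.

The theorem has three limits. We have not estimated $k_0$, and the proof is
not meant to reach the values $k\le20$ examined by \citet{SS18}.
The minima are not claimed to be strict.
Finally, we make no claim on how often a random initialization leads to
them. The shortest unit has length $O(k/n)$, so by \eqref{radial} it can be
switched off at a cost $O(k^2/n^2)$ and restarted elsewhere.
Increasing the width therefore makes these minima shallow, although it does
not eliminate them.

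\section{The proof of main results}

We first derive Theorem~\ref{thm:main} from Section~\ref{sec:relation}.
The proof of Theorem~\ref{thm:barrier} does not use that section.

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof1}

Take any sequence of triples $(k,d,n)$ with $k\to\infty$ and $d,n\ge k$.
We find $N$ and $\ell$ such that, along a subsequence, $L$ attains its minimum
on $\cW(n-k+1-N,N,\ell)$ at an interior point. Such a point is a local
minimum of $L$. By Proposition~\ref{prop:limit}, its loss lies between
$v_*s^2/2$ and $Bs^2$. So there is no sequence of counterexamples with
$k\to\infty$, and the theorem follows.

Passing to a subsequence, we assume that $n-k$ either equals a constant $N_0$
or tends to $N_0=\infty$. By a diagonal argument, we also assume that the
limits
\[
v(N,\ell)=\lim\frac1{s^2}\min_{\cW(1,N,\ell)}L,\qquad
v'(N,\ell)=\lim\frac1{s^2}\min_{\cW(n-k+1-N,N,\ell)}L
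\]
exist for all integers $N\ge0$ and $\ell\ge1$, with $N\le N_0$ in the second.
Let $v_N$ and $v'_N$ be their infima over $\ell$.
Padding with zero units and Proposition~\ref{prop:limit} show that
$v_*\le v'_N\le v_N$, and that $v_N$ decreases to $v_*$.
By Lemma~\ref{lem:apriori}, the constraints on the anchors and on the total
length of the cluster are inactive at minimizers.

\medskip\noindent\emph{Step 1: a cluster with one unit.}
Suppose that $N=0$ or $v_N<v_{N-1}$.
For $N\ge1$, apply Lemma~\ref{lem:merge} with $\epsilon=(v_{N-1}-v_N)/2$.
For every large $\ell$ and then large $k$, all satellites of a minimizer on
$\cW(1,N,\ell)$ are shorter than $\ell_0s$. Hence $v(N,\ell)=v_N$ for large
$\ell$. The only cluster unit is $-e_1+O(s)$, so the minimizer is interior.
This finishes the proof if $N_0$ is finite and $v_0>v_1>\dots>v_{N_0}$.

\medskip\noindent\emph{Step 2: in all other cases, $\inf_{N\le N_0}v'_N=v_*$.}
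This is clear if $N_0=\infty$. Otherwise, let $N<N_0$ be the least index with
$v_N=v_{N+1}$. We show that $v_N=v_*$.

Let $W$ be the interior minimizer of Step~1, so that $L(W)=(v_N+o(1))s^2$.
We have $|U|\le Cs$. If $U(y)<0$, a further satellite of length $-U(y)/\pi$
lowers the loss by $U(y)^2/\pi$. Since $v_{N+1}=v_N$, it follows that
$U\ge-o(s)$ uniformly on the sphere.

Let $W'$ be a minimizer on any $\cW(1,N',\ell')$, with displacements $\xi'$.
Write $E=(M_0,\sqrt{\pi/2}\,M_1,R)$, so that $L=\|E\|^2$. By \eqref{lin},
\[
E(W')-E(W)=Y+Y'-Y''+o(s),
\]
where $Y$ is linear in $\xi'-\xi$, and $Y'$ and $Y''$ are the contributions
of the satellites of $W'$ and $W$. The other terms are $O(s)$, so $Y=O(s)$.
A satellite $w$ contributes $|w|U(\bar w)$ to the inner product with $E(W)$.
Hence $\langle E(W),Y''\rangle=0$ and $\langle E(W),Y'\rangle\ge-o(s^2)$.

For fixed $t\in(0,1]$, replacing $\xi$ by $\xi+t(\xi'-\xi)$ changes $E(W)$ by
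$tY+o(s)$. The minimality of $W$ gives
\[
2t\langle E(W),Y\rangle+t^2\|Y\|^2\ge-o(s^2).
\]
Since $t$ is arbitrary, $\langle E(W),Y\rangle\ge-o(s^2)$.
Altogether $\langle E(W),E(W')-E(W)\rangle\ge-o(s^2)$, and so
$L(W')\ge L(W)-o(s^2)$. Thus $v_N\le v_{N'}$ for all $N'$, as required.

\medskip\noindent\emph{Step 3: a cluster of any size.}
Let $N\le N_0$ be the least index with $v'_N<v_*+\epsilon_0$, and put
$\nu=n-k+1-N$. If $N\ge1$, let $\epsilon=(v'_{N-1}-v'_N)/2>0$ and take
$\ell_0$ from Lemma~\ref{lem:merge}. Fix $\ell$ with
$v'(N,\ell)<v_*+\epsilon_0$. If $N\ge1$, we also require that $\ell>\ell_0$
and
\begin{equation}\label{gap}
v'(N,\ell)+\epsilon<v'_{N-1}.
\end{equation}
Let $W$ minimize $L$ on $\cW(\nu,N,\ell)$, with $k$ large.

No satellite lies in $\Omega\cup(-\Omega)$. Otherwise we move it to the
cluster, after reversing it if necessary. This leaves $R$ unchanged, and
Lemma~\ref{lem:correct} gives a student in $\cW(\nu+1,N-1,\ell)$ with loss at
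most $L(W)+o(s^2)$, contrary to \eqref{gap}.
Lemma~\ref{lem:merge} and \eqref{gap} now show that every satellite is
shorter than $\ell_0s<\ell s$.

No nonzero cluster unit lies on $\partial\Omega$, because shortening it would
lower the loss by \eqref{wall} and \eqref{radial}.
The cluster has a nonzero unit, since its total length is $1+O(s)$.
If it also has zero units, we share one nonzero unit equally with all of them.
This does not change the network function.
The resulting student minimizes $L$ on $\cW(\nu,N,\ell)$ and lies in its
interior. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{proof2}

Since $\cK$ is a cone, multiplying $S$ by a positive number multiplies $R^*$
by the same number. We therefore take $S=-\lambda aF$, with $\lambda$ from
Proposition~\ref{prop:ref}. In this subsection $c$ and $C$ are absolute, and
$o(1)$ refers to $m\to\infty$ with $\theta$ fixed.

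Let $\Pi$ be the orthogonal projection onto $\cT^\perp$.
Since $R^*$ is symmetric and $\Pi R^*=R^*$, there is a symmetric, finitely
supported measure $\eta\ge0$ on the ball such that
\[
R=\Pi\Bigl(S+\int K_y\,d\eta(y)\Bigr)\quad\text{satisfies}\quad
\|R-R^*\|\le\frac1m .
\]
Let $Q/2$ be the quadratic part of $R$. From $R^*\ge0$ we get $R\ge-1/m$ and
$Q(y)\ge-C|y|^2/m$. Put $\Delta=R-R^0$ and $h(b)=\Delta(be_1)$.
For $g\perp\cT$, Proposition~\ref{prop:ref} gives
\begin{equation}\label{moment}
\int g\,d\eta=\langle g,R-S\rangle
=\langle g,\Delta\rangle+\frac12\langle g,\Gamma\rangle .
\end{equation}

\medskip\noindent\emph{Step 1: the size of $\Delta$.}
We have $\langle R^*,R^0-R^*\rangle\ge0$, because $R^0\in S+\cK$.
Also $\langle R^0,R^0-S\rangle=0$ and $\|R^0\|\le Cm$. Hence
\[
\|R^*-R^0\|^2\le-\langle R^0,R^*-S\rangle\le-\int R^0\,d\eta+C .
\]
Let $g=\sum_jb_j^2(1-b_j^2)$. By \eqref{square} and the bounds on $z$ and
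$\chi$, we have $R^0\ge-Cg$. Moreover $g\perp\cT$, $\|g\|\le C\sqrt m$ and
$\langle g,\Gamma\rangle\le Cm$. So \eqref{moment} yields
$\|\Delta\|^2\le C(\sqrt m\,\|\Delta\|+m)$. Using symmetry, we conclude that
\begin{equation}\label{size}
\|\Delta\|^2\le Cm,\qquad \int b_1^2(1-b_1^2)\,d\eta\le C .
\end{equation}
By symmetry again, $Q_{12}=1+o(1)$, and $q=Q_{11}-1$ is bounded.
Evaluating $Q$ at $e_1-e_2$ shows that $q\ge-o(1)$.

\medskip\noindent\emph{Step 2: mixed moments of $\eta$.}
We claim that, uniformly over $v\perp e_1$ with $|v|\le1$,
\begin{equation}\label{mixed}
I(v)=\int b_1^2(v\cdot y)^2\,d\eta=o(1).
\end{equation}
Write $h(b)=\sum_lh_lb^{2l}$. By symmetry and \eqref{size},
$\sum_lh_l^2/c_l\le C$. So for each integer $l_0\ge2$ there is
$l\in[l_0,2l_0]$ with $|h_l|/c_l\le Cl_0^{3/4}$. By \eqref{moment},
$\int(b_1^2-b_1^{2l})\,d\eta\le Cl_0^{3/4}$.
The integrand is nonnegative, and it is at least $cl_0b_1^2(1-b_1^2)$ where
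$1-b_1^2\le1/l_0$. Hence, for $0<\delta<1/2$,
\begin{equation}\label{edge}
\int_{1-b_1^2\le\delta^2}b_1^2(1-b_1^2)\,d\eta\le C\sqrt\delta .
\end{equation}

The form $I$ is nonnegative, has trace at most $C$ by \eqref{size}, and is
invariant under permutations of $e_2,\dots,e_m$.
On the $(m-2)$-dimensional space $\{a=b_1=F=0\}$ it is therefore a multiple
$O(1/m)$ of the identity.
It remains to treat $v=u$ and $v=(e_2+\dots+e_m)/\sqrt{m-1}$.

Let $g=a^4+m^{-3}F^2(F^2-1)^2$. Then $g\perp\cT$, and $\|g\|$ and
$\langle g,\Gamma\rangle$ are bounded. By symmetry, \eqref{moment} and
\eqref{size},
\[
\int b_1^2g\,d\eta\le\frac1m\int g\,d\eta\le\frac C{\sqrt m}.
\]
For both choices of $v$ and large $m$, we have $g\ge\delta^{12}/2$ where
$|v\cdot y|>\delta^2$. This region contributes $o(1)$ to $I(v)$.
Since $(v\cdot y)^2\le1-b_1^2$, the region $1-b_1^2\le\delta^2$ contributes
at most $C\sqrt\delta$ by \eqref{edge}.
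Elsewhere $(v\cdot y)^2\le\delta^2(1-b_1^2)$, which contributes at most
$C\delta^2$. As $\delta$ is arbitrary, \eqref{mixed} follows.

\medskip\noindent\emph{Step 3: the part of higher degree.}
Let $\Psi=R-A_Q$. It has no quadratic part and is orthogonal to $\cT$.
It differs from $\int r(y\cdot y')\,d\eta(y')$ by a combination of the
$\hat D_j\xi$. By \eqref{orth}, these properties determine it:
\begin{align}
\Psi(y)&=\int\Bigl(r(y\cdot y')-\sum_jP_j(y,y')\Bigr)d\eta(y'),\label{Psi}\\
P_j(y,y')&=\frac{r(b_j)r(b'_j)}\alpha
+r'(b_j)z(b'_j)(y\cdot y'-b_jb'_j).\nonumber
\end{align}
The sum $\Delta=A_{Q-Q^0}+\Psi$ is orthogonal, so $\|\Psi\|^2\le Cm$.
Evaluating it at $be_1$ gives
\begin{equation}\label{h}
h(b)=q\Bigl(\frac{b^2}2-\frac{r(b)}{2\alpha}\Bigr)
+\int\Bigl(r(bb'_1)-\frac{r(b)r(b'_1)}\alpha\Bigr)d\eta(y').
\end{equation}

\medskip\noindent\emph{Step 4: a lower bound for $h$.}
Let $y$ be the point of Example~\ref{ex} with $b=b_*$.
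Its coordinate $a$ is $O(m^{-1/2})$, so $|y|\le1$ for large $m$.
We split $\Delta(y)$ according to the variables that each monomial contains,
and use symmetry and \eqref{size}.
\begin{itemize}
\item The powers of $b_1$ and the powers of $b_2$ contribute $2h(b_*)$.
\item The powers of $a$ contribute at most $C\|\Delta\|a^2=o(1)$.
\item The monomials in exactly $a$ and $b_1$ have total norm at most $C$.
They contribute at most $C(\kappa(a^2+b_*^2)-\kappa(b_*^2))^{1/2}=o(1)$, and
the same holds with $b_2$.
\item The monomials that contain $b_1$ and $b_2$ but no other $b_j$ have total
squared norm at most $\|\Delta\|^2/\binom m2=o(1)$.
\end{itemize}
Thus $-1/m\le R(y)=-2\psi(b_*)+2h(b_*)+o(1)$, that is,
$h(b_*)\ge\psi(b_*)-o(1)$.

Each bracket in \eqref{h} is a power series in $b^2$ without constant term.
Its coefficients sum to zero, and the nonzero ones change sign at most once,
from positive to negative. So all partial sums of the coefficients are
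nonnegative. The bracket divided by $b^2(1-b^2)$ is then nondecreasing on
$(0,1)$. With $q\ge-o(1)$ and \eqref{bstar}, we obtain for fixed
$b\in[b_*,1)$ that
\begin{equation}\label{hlower}
h(b)\ge0.039\,b^2(1-b^2)-o(1).
\end{equation}

\medskip\noindent\emph{Step 5: the function $\Psi$ close to $e_1$.}
From now on $y=be_1+v$, where $b=\cos\theta$, $\theta<1/4$, $v\perp e_1$ and
$|v|\le\sin\theta$. We write $v_j=v\cdot e_j$. We claim that, uniformly in $v$,
\begin{equation}\label{Psilower}
\Psi(y)\ge\Psi(be_1)-C\theta^3-o(1).
\end{equation}
We have
$\Psi(y)=\Psi(be_1)+\Psi(v)+\sum_{l\ge2}\sum_{i=1}^{2l-1}\Psi_{l,i}(y)$,
where $\Psi_{l,i}$ has degree $i$ in $b$ and degree $2l-i$ in $v$.

Consider $\Psi(v)$ first. If $b_j'^2\le1/2$, then
$|P_j(v,y')|\le C|v_j|^3b_j'^2(1-b_j'^2)$.
At most one index $j$ has $b_j'^2>1/2$. If there is none, we use
$r(v\cdot y')\ge0$. If there is one, the convexity of $r$ gives
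\begin{align*}
r(v\cdot y')-P_j(v,y')\ge{}&
\Bigl(r(v_jb'_j)-\frac{r(v_j)r(b'_j)}\alpha\Bigr)\\
&+\bigl(r'(v_jb'_j)-r'(v_j)z(b'_j)\bigr)(v\cdot y'-v_jb'_j).
\end{align*}
The three brackets are bounded in absolute value by $Cv_j^4(1-b_j'^2)$,
$C|v_j|^3(1-b_j'^2)^{1/2}$ and $(1-b_j'^2)^{1/2}$, respectively.
So \eqref{Psi} and \eqref{size} give
$\Psi(v)\ge-C\sum_j|v_j|^3\ge-C\theta^3$.

Next, a monomial of degree $2l$ contains at most $2l$ of the $b_j$.
By symmetry, the monomials of $\Psi_l$ that contain $b_1$ have total squared
norm at most $2l\|\Psi_l\|^2/m$. Any sum of them is therefore bounded on the
ball by $\mu_l=(2lc_l/m)^{1/2}\|\Psi_l\|$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{tail}
\sum_{l>l_0}\mu_l\le C\Bigl(\sum_{l>l_0}lc_l\Bigr)^{1/2}\le Cl_0^{-1/4}.
\end{equation}
Rescaling $y$ to $(e_1+\bar v)/2$ shows that
$|\Psi_{l,1}(y)|\le2(2\theta)^{2l-1}\mu_l$.
So the terms with $i=1$ sum to $O(\theta^3)$.

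For $2\le i\le2l-2$, only $r(y\cdot y')$ contributes in \eqref{Psi}. Hence
$|\Psi_{l,i}(y)|\le C_lI(v)$, where $C_l$ depends only on $l$.
For $i=2l-1$,
\[
\Psi_{l,2l-1}(y)=2lc_lb^{2l-1}
\int\bigl(b_1'^{\,2l-1}-z(b'_1)\bigr)(v\cdot y')\,d\eta(y').
\]
Here $|t^{2l-1}-z(t)|\le C_lt^2\sqrt{1-t^2}$. By \eqref{size} and the
Cauchy--Schwarz inequality, this term is at most $C_l\sqrt{I(v)}$ in absolute
value. Now \eqref{mixed} and \eqref{tail} show that the terms with $i\ge2$ sum
to $o(1)$. This proves \eqref{Psilower}.

\medskip\noindent\emph{Step 6: conclusion.}
Let $x=y-Z$, and let $x^\circ$ be its average over the permutations of
$e_1,\dots,e_m$. Then $|x|\le2$, and
$(x-x^\circ)\cdot e_1=b-z(b)+O(m^{-1/2})$. Since $Q$ is symmetric,
\[
Q(x)=(Q_{11}-Q_{12})|x-x^\circ|^2+Q(x^\circ)\ge q\,(b-z(b))^2-o(1).
\]
In the two sums of \eqref{square}, all terms other than $Q_{11}\chi(b)$ add
up to $O(\theta^3)$. Therefore
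\[
A_Q(y)\ge\chi(b)+q\Bigl(\frac{b^2}2-\frac{r(b)}{2\alpha}\Bigr)
-C\theta^3-o(1).
\]
Adding \eqref{Psilower}, and using \eqref{h}, \eqref{hlower} and \eqref{chi0},
we obtain
\[
R(y)\ge\chi(b)+h(b)-C\theta^3-o(1)
\ge(0.039-\chi_0)\theta^2-C\theta^3-o(1).
\]
We choose first $\theta$ small and then $m$ large. Then
$R^*(y)\ge R(y)-1/m\ge0.01\,\theta^2$ whenever $|y|\le1$ and $b_1=\cos\theta$.
Since $R^*$ is even, the same holds for $b_1=-\cos\theta$. \qed

\end{document}
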